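# Optimal Model Averaging Without an Oracle: The Price of Personalized Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Grimberg, Hartley, Karimireddy and Jaggi (2021) found the optimal weight for averaging two scalar models. That weight depends on the unknown bias, and they asked how close a data-driven rule can come to it. We study this question for Gaussian means with known variances, allowing any number of agents, any dimension and any sample sizes. Against an oracle that knows the size of each bias, we give a necessary and sufficient condition for a constant error ratio to be achievable. This closes the polynomial gap left by Chakraborty and Maity (2026) and removes their assumption of equal source sample sizes. We also determine the best ratio up to universal constants whenever the problem is scalar, or the helpers do not outnumber the dimensions, or each helper is at least as precise as the local model. Against the best fixed weights, which can also cancel biases, we determine the best ratio up to universal constants in all cases, and exactly when the helpers outnumber the dimensions.

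## 1 Introduction

An agent in a collaborative learning system can lower the variance of its model by averaging it with the models of its peers. Doing so imports their biases, so the right weights depend on how similar the peers are. The agent must judge this from its own data, whose scarcity was the reason to collaborate.

**Model Averaging.** Let a local scalar estimate have expected squared error (ESE) $e_0$, and let an independent, possibly biased, helper estimate have ESE $e_1$. The main theorem of Grimberg et al. (2021) gives the best weight, $e_0/(e_0+e_1)$. The resulting ESE is $e_0e_1/(e_0+e_1)$. They leave open the extensions to vectors, to many agents, and to weights computed from the data.

**The Question.** We take up these three together. *By what factor must a data-driven estimator fall short of optimally weighted averaging? For which federations is this factor bounded?* We call the factor the *price of adaptation*.

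**Contributions.** Consider $M$ helpers in dimension $d$. Let $n_0$ be the local effective sample size, $N$ the total over all agents, and $N'$ the total without the largest agent. Put

$$\Lambda=\frac{N'}{d\,n_0}\log\frac{eN}{N'}.$$

Our main result, Theorem 2, bounds the price $A^\dagger$ against an oracle that knows the bias magnitudes:

$$c\,(\Lambda+\sqrt\Gamma)\le A^\dagger\le C\,(\Lambda+\Gamma).$$

The constants are universal, and $\Gamma\ge1$ is an explicit count of small helpers per dimension. The price is therefore bounded if and only if $\Lambda$ and $\Gamma$ are. Its order is exactly $1+\Lambda$ if $d=1$, if $M\le d$, or if no helper is smaller than the local agent. For example, agents of equal size can adapt to order $d$ helpers, where the previous guarantee was order $\sqrt d$.

The upper bound comes from a new estimator (Theorem 1). The helpers first denoise one another, so that the search through $2^M$ coalitions is paid for with their data. The local data only have to weigh $M+1$ candidates. Theorem 3 treats the stronger oracle that knows the bias vectors.

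Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 proves the results, Section 5 interprets them, and Section 6 lists what remains open.

## 2 Related Work

**One Helper.** Armstrong, Kline and Sun (2025) study the worst-case ratio to an oracle for a scalar parameter and compute optimal rules numerically. The logarithmic price that we recover for $M=d=1$ is known; it goes back to Bickel (1983) and Donoho and Johnstone (1994).

**Many Helpers.** Blanchard, Fermanian and Marienwald (2024) construct convex weights that approach an oracle as the effective dimension grows. The closest work is that of Chakraborty and Maity (2026), who define an equivalent of $A^\dagger$ for bounded biases and study helpers of a common size $n$. For fixed $M\ge2$, their Theorem 6 gives the order $1\vee n/(dn_0)$, with constants depending on $M$. For growing $M$, their Table 1 reports that adaptation is

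- possible when $M=O\big(d\wedge\sqrt{dn_0/n}\big)$, and
- impossible when $M\gg d\wedge (dn_0/n)$.

We show that the second threshold is the true one.

**Aggregation and Shrinkage.** We use a standard inequality for exponential weights (Leung and Barron, 2006; Rigollet and Tsybakov, 2012). Building candidates from untrusted data and choosing among them with trusted data is the semi-verified paradigm of Charikar, Steinhardt and Valiant (2017). Our prior is a finite version of the dead leaves model of Matheron (1968). The new step is to show that this prior yields a guarantee for each coalition separately, whatever the other helpers do.

Our two-point lower bound builds on the two-source argument of Chakraborty and Maity, with unequal weights in the spirit of Brown and Low (1996). The other lower bound uses the familiar symmetric Gaussian mixture. The upper bound of Theorem 3 applies the estimator of Efron and Morris (1972), following the oracle inequality of Matsuda (2022).

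## 3 Model and Assumptions

### 3.1 Setup

Agent $0$ wants to estimate $\mu_0\in\mathbb R^d$. The helpers are indexed by $[M]=\{1,\dots,M\}$, with $M\ge1$. We observe independent models

$$X_j\sim\mathcal N(\mu_j,I_d/n_j),\qquad j=0,\dots,M.$$

The effective sample size $n_j>0$ is the number of samples divided by their variance per coordinate, and is known. The means are unknown and unrestricted. The biases are $b_j=\mu_j-\mu_0$.

For a set $S$ of agents, write $N_S=\sum_{j\in S}n_j$. If $S$ is nonempty, write

$$X_S=\sum_{j\in S}\frac{n_j}{N_S}X_j,\qquad \mu_S=\mathbb E X_S,\qquad \beta_S^2=\sum_{j\in S}\frac{n_j}{N_S}\|b_j\|^2,\qquad h_S=\max_{j\in S}\|b_j\|.$$

Let $N=\sum_{j=0}^M n_j$ and $N'=N-\max_{0\le j\le M}n_j$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 3.2 Problem Definition

**Definition 1 (Oracle errors).** With $w$ ranging over probability vectors on $\{0,\dots,M\}$,

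$$e^\star=\min_w\Big\{\Big\|\sum_jw_jb_j\Big\|^2+d\sum_j\frac{w_j^2}{n_j}\Big\},\qquad
e^\dagger=\min_w\Big\{\Big(\sum_jw_j\|b_j\|\Big)^2+d\sum_j\frac{w_j^2}{n_j}\Big\}.$$

The first is the ESE of the best fixed weighted average. The second is the best ESE that fixed weights can guarantee given only the magnitudes $\|b_j\|$. Always $d/N\le e^\star\le e^\dagger$. For $M=1$, both equal the optimum $e_0e_1/(e_0+e_1)$ of Grimberg et al.

**Definition 2 (Price of adaptation).** With infima over all, possibly randomized, estimators,

$$A^\dagger=\inf_{\hat\mu}\sup_{\mu_0,\dots,\mu_M}\frac{\mathbb E\|\hat\mu-\mu_0\|^2}{e^\dagger},\qquad
A^\star=\inf_{\hat\mu}\sup_{\mu_0,\dots,\mu_M}\frac{\mathbb E\|\hat\mu-\mu_0\|^2}{e^\star}.$$

**Definition 3 (Indices of a federation).** Let $T(s)=\sum_{j\in[M]:\,n_j\le s}n_j$. Define

$$\Lambda=\frac{N'}{d\,n_0}\log\frac{eN}{N'},\qquad \Gamma=\max\Big\{1,\ \sup_{s\ge n_0/d}\frac{T(s)}{d\,s}\Big\}.$$

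### 3.3 Assumptions on the Noise

Draw independent $Z_j\sim\mathcal N(0,I_d/n_j)$, and put $X_j'=X_j+Z_j$ and $X_j''=X_j-Z_j$. These $2(M+1)$ vectors are independent, $X_j'$ and $X_j''$ have mean $\mu_j$, and

$$\mathbb E\|X_j'-\mu_j\|^2\le \frac{2d}{n_j},\qquad \mathbb E\,e^{\langle u,X_j''-\mu_j\rangle}\le e^{\|u\|^2/n_j}\quad(u\in\mathbb R^d).\tag{1}$$

Theorem 1 and the upper bound of Theorem 2 use only these properties. They therefore also hold for sub-Gaussian data, with $X_j'$ and $X_j''$ the means of the two halves of agent $j$'s sample.

## 4 Theoretical Results

### 4.1 Prelude: Oracles, Weights and a Prior

The four lemmas below are proved in Appendix A.

**Lemma 1.** We have $e^\dagger\le\min_{S\ni0}\{h_S^2+d/N_S\}\le4e^\dagger$.

**Lemma 2.** Let $H=\max_S N_S\log(N/N_S)$, over nonempty $S\subseteq\{0,\dots,M\}$. The maximum is attained at a set with $N_S\le N/2$. Moreover,

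$$\frac\Lambda4\le\frac{H}{dn_0}\le\Lambda,\qquad \Gamma\le1+d\Lambda,\qquad \Gamma\le\max\{1,M/d\}.$$

**Lemma 3 (Exponential weights).** Let $Y=m+\xi$ in a Euclidean space, where $\xi$ is centred and $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|^2}$ for all $u$. Fix finitely many vectors $f_a$ and a prior $\pi$. Let $\hat\rho(a)\propto\pi(a)e^{-\|Y-f_a\|^2/8}$. Then, for every fixed distribution $\rho$,

$$\mathbb E\Big\|\sum_a\hat\rho(a)f_a-m\Big\|^2\le2\sum_a\rho(a)\|f_a-m\|^2+16\,\mathrm{KL}(\rho\|\pi).$$

**Definition 4 (Dead leaves prior).** Let $G$ be a probability distribution on the subsets of $[M]$. Draw $S_1,S_2,\dots$ independently from $G$. The *label* $L_j$ of helper $j$ is the first set in this sequence that contains $j$, or $\{j\}$ if there is none. Let $\pi_G$ be the law of $L=(L_1,\dots,L_M)$.

**Lemma 4.** For every nonempty $S\subseteq[M]$ and every labelling $a$ of $[M]\setminus S$,

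$$\pi_G\big(L_j=S\text{ for all }j\in S,\ L_{[M]\setminus S}=a\big)\ge G(S)\,\pi_G\big(L_{[M]\setminus S}=a\big).$$

### 4.2 Data-Driven Model Averaging Weights

**Definition 5 (The estimator).** Fix $G$ and $\gamma\ge1$.

1. *The helpers denoise one another.* For $j\in[M]$, set $\tilde\mu_j=\sum_L\hat\rho(L)X'_{L_j}$, where
$$\hat\rho(L)\propto\pi_G(L)\exp\Big(-\frac18\sum_{i\in[M]}n_i\|X_i''-X'_{L_i}\|^2\Big).$$
2. *The local agent weighs the results.* Set $\tilde\mu_0=X_0'$ and $\tilde N=\gamma n_0+N_{[M]}$. Let $p_0=\gamma n_0/\tilde N$, and $p_j=n_j/\tilde N$ for $j\in[M]$. Output
$$\hat\mu=\sum_{j=0}^M\lambda_j\tilde\mu_j,\qquad \lambda_j\propto p_j\exp\big(-n_0\|X_0''-\tilde\mu_j\|^2/8\big),\qquad\sum_j\lambda_j=1.$$

The output is a convex combination of $X_0',\dots,X_M'$, so it is a weighted model average.

**Theorem 1.** For all means and every nonempty $S\subseteq[M]$ with $G(S)>0$,

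$$\mathbb E\|\hat\mu-\mu_0\|^2\le12\beta_S^2+\frac{16d+64\log(1/G(S))}{N_S}+\frac{16}{n_0}\log\frac{\tilde N}{N_S}.\tag{2}$$

In addition,

$$\mathbb E\|\hat\mu-\mu_0\|^2\le\frac{4d}{n_0}+\frac{16}{n_0}\log\frac{\tilde N}{\gamma n_0}.\tag{3}$$

The essential feature of (2) is that the complexity $\log(1/G(S))$ is divided by $N_S$ rather than by $n_0$.

*Proof.* Fix $S$. Condition on all the $X_j'$, and on the $X_j''$ with $j\in[M]\setminus S$. Write a labelling as $(\ell,a)$, where $\ell$ labels $S$ and $a$ labels $[M]\setminus S$. Put

$$F(a)=\exp\Big(-\frac18\sum_{j\in[M]\setminus S}n_j\|X_j''-X'_{a_j}\|^2\Big),\qquad
\pi_S(\ell)=\frac{\sum_a\pi_G(\ell,a)F(a)}{\sum_a\pi_G(L_{[M]\setminus S}=a)F(a)}.$$

Under the conditioning, $\pi_S$ is a fixed probability distribution. The marginal of $\hat\rho$ on $\ell$ is proportional to

$$\pi_S(\ell)\exp\Big(-\frac18\sum_{j\in S}n_j\|X_j''-X'_{\ell_j}\|^2\Big).$$

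By Lemma 4, $\pi_S$ gives mass at least $G(S)$ to the constant labelling $\ell\equiv S$, whatever $F$ is.

Apply Lemma 3 with $Y=(\sqrt{n_j}X_j'')_{j\in S}$, with $f_\ell=(\sqrt{n_j}X'_{\ell_j})_{j\in S}$, and with $\rho$ the point mass at the constant labelling. Removing the conditioning gives

$$\mathbb E\sum_{j\in S}n_j\|\tilde\mu_j-\mu_j\|^2\le2\,\mathbb E\sum_{j\in S}n_j\|X_S'-\mu_j\|^2+16\log\frac1{G(S)}.$$

By (1), the expectation on the right is at most $\sum_{j\in S}n_j\|\mu_S-\mu_j\|^2+2d\le N_S\beta_S^2+2d$. Since $\|\tilde\mu_j-\mu_0\|^2\le2\|\tilde\mu_j-\mu_j\|^2+2\|b_j\|^2$, we obtain

$$\mathbb E\sum_{j\in S}\frac{n_j}{N_S}\|\tilde\mu_j-\mu_0\|^2\le6\beta_S^2+\frac{8d+32\log(1/G(S))}{N_S}.\tag{4}$$

The candidates $\tilde\mu_0,\dots,\tilde\mu_M$ are independent of $X_0''$. Condition on them, and apply Lemma 3 with $Y=\sqrt{n_0}X_0''$, $f_j=\sqrt{n_0}\,\tilde\mu_j$ and prior $p$.

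The distribution $\rho_j=(n_j/N_S)\mathbf 1\{j\in S\}$ has $\mathrm{KL}(\rho\|p)=\log(\tilde N/N_S)$. Together with (4), this gives (2). The point mass at $0$, together with (1), gives (3). ∎

When the helpers are at least as large as the local agent, their number drops out of the bound.

**Corollary 1.1.** If $n_j\ge n_0$ for all $j$, then a single estimator satisfies, for all means,

$$\mathbb E\|\hat\mu-\mu_0\|^2\le\min_{\emptyset\ne S\subseteq[M]}\Big\{12\beta_S^2+\frac{16d}{N_S}+\frac{144}{n_0}\log\frac{eN}{N_S}\Big\}.$$

*Proof.* Take $\gamma=1$. Let $G(S)=2^{-k}/\binom Mk$ when $|S|=k\ge1$, and put the remaining mass on $\emptyset$. Then $\log(1/G(S))\le2k\log(eM/k)$.

The function $x\log(e(1+y/x))$ is increasing in $x>0$ and in $y\ge0$. Also $k\le N_S/n_0$ and $M-k\le(N-N_S)/n_0$. Hence $k\log(eM/k)\le(N_S/n_0)\log(eN/N_S)$. Substitute this into (2). ∎

### 4.3 The Price of Adaptation

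**Theorem 2.** For all $d$, $M$ and $n_0,\dots,n_M$,

$$c\,(\Lambda+\sqrt\Gamma)\le A^\dagger\le C\,(\Lambda+\Gamma).$$

In particular, along any sequence of federations, $A^\dagger$ is bounded if and only if $\Lambda+\Gamma$ is bounded.

*Proof of the upper bound.* We use Definition 5 with $\gamma=\Gamma$ and the following $G$. For $k\ge0$, let $s_k=2^kn_0/d$, and define

$$G_k(S)=e^{-N_S/s_k}/D_k\qquad\text{for }S\subseteq\{j\in[M]:n_j>s_k\},$$

where $D_k$ normalizes and the empty set is allowed. Put $G=\sum_{k\ge0}2^{-k-1}G_k$.

For $i\ge0$, the number of helpers with $2^is_k<n_j\le2^{i+1}s_k$ is at most $T(2^{i+1}s_k)/(2^is_k)\le2d\Gamma$. Therefore

$$\log D_k=\sum_{j\in[M]:\,n_j>s_k}\log(1+e^{-n_j/s_k})\le2d\Gamma\sum_{i\ge0}e^{-2^i}\le2d\Gamma.\tag{5}$$

Fix the means and a set $S\ni0$. Write $W=N_S$ and $R=\mathbb E\|\hat\mu-\mu_0\|^2$. By Lemma 1, it suffices to show that $R\le C(\Lambda+\Gamma)(h_S^2+d/W)$.

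*Case $W<4\Gamma n_0$.* Here $\tilde N/(\Gamma n_0)\le1+4N/W\le5N/W$. By (3) and Lemma 2,

$$\frac{W}{d}R\le\frac{4W}{n_0}+\frac{16W\log5}{dn_0}+\frac{16H}{dn_0}\le120\,\Gamma+16\Lambda.$$

*Case $W\ge4\Gamma n_0$.* Choose $k\ge0$ with $s_k\le W/(4d\Gamma)<2s_k$. Let $S'=\{j\in S\setminus\{0\}:n_j>s_k\}$. Then

$$N_{S'}\ge W-n_0-T(s_k)\ge W/2.$$

We have $2^{k+1}\le N/n_0$, and $\log(N/n_0)\le H/n_0\le d\Lambda$. With (5), this gives

$$\log\frac1{G(S')}\le(k+1)\log2+\frac W{s_k}+2d\Gamma\le d\Lambda+10d\Gamma.$$

Since $\tilde N\le N+\Gamma n_0$, we also have $N_{S'}\log(\tilde N/N_{S'})\le H+\Gamma n_0$. Applying (2) to $S'$ yields

$$R\le12h_S^2+\frac{16d+64(d\Lambda+10d\Gamma)+16(d\Lambda+\Gamma)}{N_{S'}}\le12h_S^2+\frac{2d}W(80\Lambda+672\Gamma).\qquad∎$$

*Proof of the lower bound.* Suppose that an estimator has ESE at most $Ae^\dagger$ for all means. We bound $A$ from below in three ways.

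*(a) $A\ge1$.* When all the means are equal, $e^\dagger=d/N$. This is also the minimax risk for estimating the common mean.

*(b) $A\ge\Lambda/24$.* Let $S$ attain $H$, with $q=N_S/N\le1/2$. Fix a unit vector $u$, and let $\delta^2=2\log(1/q)/n_0$. Give the helpers in $S$ the mean $\delta u$, and the other helpers the mean $0$.

Let $R_0$ and $R_1$ be the ESEs when $\mu_0=0$ and when $\mu_0=\delta u$. In the first case, all agents outside $S$ are unbiased, so $e^\dagger\le d/((1-q)N)$. In the second, all agents in $S$ are unbiased, so $e^\dagger\le d/(qN)$. Hence

$$(1-q)R_0+qR_1\le2Ad/N.$$

Only $x=\langle X_0,u\rangle$ carries information about which case holds. Let $f_0,f_1$ be its two densities. For $x\le\delta$, we have $f_1/f_0\le e^{n_0\delta^2/2}=1/q$, and so $qf_1\le2(1-q)f_0$. Comparing with the Bayes risk gives

$$(1-q)R_0+qR_1\ge\delta^2\int\frac{(1-q)f_0\cdot qf_1}{(1-q)f_0+qf_1}\ge\frac{\delta^2}3\int_{x\le\delta}qf_1=\frac{q\log(1/q)}{3n_0}.$$

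Thus $A\ge H/(6dn_0)\ge\Lambda/24$.

*(c) $A\ge c\sqrt\Gamma$.* If $d\le44$, this follows from (a), (b) and $\Gamma\le1+d\Lambda$. If $\Gamma=1$, it follows from (a). Otherwise, take any $s\ge n_0/d$ with $T:=T(s)\ge ds$, and set

$$J=\{j\in[M]:n_j\le s\},\qquad\delta^2=\frac1{64}\min\Big\{\frac d{n_0},\sqrt{\frac d{sT}}\Big\}.$$

Draw $\mu_0$ uniformly from $\{\pm\delta/\sqrt d\}^d$. For $j\in J$, let $\mu_j=\varepsilon_j\mu_0$ with independent uniform signs $\varepsilon_j$. Give all other helpers the mean $0$. By symmetry, the event $E=\{\sum_{j\in J:\,\varepsilon_j=1}n_j\ge T/2\}$ has probability at least $1/2$. On $E$, we have $e^\dagger\le2d/T$.

Given $\mu_0$, the observations are independent. For $j\in J$, the law of $X_j$ has $\chi^2$-divergence $\cosh(n_j\delta^2)-1$ from $\mathcal N(0,I_d/n_j)$. Its KL divergence is therefore at most $\log\cosh(n_j\delta^2)\le n_j^2\delta^4/2$. Comparing with the law under which all means vanish bounds the mutual information:

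$$I(\mu_0;X_0,\dots,X_M)\le\frac{n_0\delta^2}2+\frac{sT\delta^4}2\le\frac d{64}.$$

If a fixed vector $x$ satisfies $\|x-\mu_0\|^2<\delta^2/4$, then its signs differ from those of $\mu_0$ in fewer than $d/4$ coordinates. By Hoeffding's inequality, this has probability at most $e^{-d/8}$. Fano's inequality then gives, for $d\ge45$,

$$\mathbb P\big(\|\hat\mu-\mu_0\|^2<\delta^2/4\big)\le\frac{d/64+\log2}{d/8}\le\frac14.$$

It follows that $\delta^2/16\le\mathbb E[\mathbf 1_E\|\hat\mu-\mu_0\|^2]\le2Ad/T$. Since $T/n_0\ge T/(ds)\ge1$,

$$A\ge2^{-11}\min\Big\{\frac T{n_0},\sqrt{\frac T{ds}}\Big\}=2^{-11}\sqrt{\frac T{ds}}.$$

Taking the supremum over $s$ finishes the proof. ∎

**Corollary 2.1.** Suppose that $d=1$, or $M\le d$, or $n_j\ge n_0$ for all $j$. Then

$$A^\dagger\asymp1+\frac{N'}{d\,n_0}\log\frac{eN}{N'}.$$

*Proof.* It suffices to show that $\Gamma\le1+\Lambda$. In the first two cases, this is in Lemma 2. In the third, $Mn_0\le N'$, so $M/d\le\Lambda$ and Lemma 2 applies again. ∎

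**Corollary 2.2.** Let $M\ge2$ and $n_1=\dots=n_M=n$.

1. If $n\ge n_0$, then $A^\dagger\asymp1+Mn/(dn_0)$.
2. Along any sequence with $Mn/n_0\to\infty$, the price $A^\dagger$ is bounded if and only if $M=O\big(d\wedge(dn_0/n)\big)$.

If $Mn/n_0$ is bounded, the local model alone has bounded price.

*Proof.* If $n\ge n_0$, then $N/2\le N'\le N$ and $N\asymp Mn$. Part 1 follows from Corollary 2.1.

If $n<n_0$, then Definition 3 gives $\Gamma=\max\{1,\min\{M/d,Mn/n_0\}\}$, and $\Lambda\le N/(dn_0)\le2\Gamma$. So $c\sqrt\Gamma\le A^\dagger\le C\Gamma$. Combining the two cases gives part 2. ∎

### 4.4 Competing With Weights That Cancel Biases

For $M=1$, we have $A^\star=A^\dagger$, which Corollary 2.1 determines. With more helpers, the two prices differ.

**Theorem 3.** For all $d$, all $M\ge2$ and all sample sizes,

$$\min\Big\{1,\frac{M-1}d\Big\}\Big(\frac N{n_0}-1\Big)\le A^\star-1\le\min\Big\{1,\frac{2(M+1)}d\Big\}\Big(\frac N{n_0}-1\Big).$$

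The two sides differ by a factor of at most $6$. If $M>d$, then $A^\star=N/n_0$ exactly, and the local model $X_0$ attains it.

*Proof of the lower bound.* Let $k=\min\{M-1,d\}$. Choose $z_1,\dots,z_M$ that affinely span $\mathbb R^k$ and satisfy $\sum_jn_jz_j=0$. For $(x,y)\in\mathbb R^k\times\mathbb R^{d-k}$ and $t>0$, set $\mu_0=(x,y)$ and $\mu_j=(tz_j,y)$.

There is a vector $v\in\mathbb R^M$, linear in $x$, with $\sum_jv_j=0$ and $\sum_jv_jz_j=(1-n_0/N)x$. The weights $w_0=n_0/N$ and $w_j=n_j/N+v_j/t$ then have zero bias. For bounded $x$ and large $t$, they are nonnegative. Hence $e^\star\to d/N$ as $t\to\infty$, uniformly over bounded $x$.

Only $X_0$ carries information about $x$, while the pooled mean is sufficient for $y$. Given $\eta>0$, we can therefore choose independent, compactly supported priors on $x$ and $y$ whose Bayes risk is at least $k/n_0+(d-k)/N-\eta$. This risk does not depend on $t$. Letting $t\to\infty$ and then $\eta\to0$ gives

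$$A^\star\ge\frac Nd\Big(\frac k{n_0}+\frac{d-k}N\Big)=1+\frac kd\Big(\frac N{n_0}-1\Big).\qquad∎$$

*Proof of the upper bound.* Since $e^\star\ge d/N$, the local model shows that $A^\star\le N/n_0$. We may thus assume $d>2(M+1)$.

Let $P=X_{\{0,\dots,M\}}$ be the pooled mean. Let the rows of $U$ be an orthonormal basis of the orthogonal complement of $(\sqrt{n_j})_{j=0}^M$. Multiply the matrix with rows $\sqrt{n_j}X_j^\top$ on the left by $U$, and call the result $Y$. This $M\times d$ matrix is independent of $P$, and has independent Gaussian entries of unit variance. Write $\Theta=\mathbb EY$.

Every weighted average equals $P+Y^\top v$, where $v=U(w_j/\sqrt{n_j})_j$. In particular, $X_0=P+Y^\top v_0$ with $\|v_0\|^2=1/n_0-1/N$. Put $Q=\Theta\Theta^\top+dI_M$. Then

$$e^\star\ge\frac dN+\min_{v\in\mathbb R^M}\big\{\|\Theta^\top(v-v_0)\|^2+d\|v\|^2\big\}=\frac dN+d\|v_0\|^2-d^2v_0^\top Q^{-1}v_0.$$

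Let $a=d-M-1>0$. The Efron–Morris estimator $\hat\Theta=(I_M-a(YY^\top)^{-1})Y$ satisfies the following identity (Matsuda and Strawderman, 2022):

$$\mathbb E(\hat\Theta-\Theta)(\hat\Theta-\Theta)^\top=dI_M-a^2\,\mathbb E(YY^\top)^{-1}.$$

Matrix inversion is operator convex and $\mathbb EYY^\top=Q$, so $\mathbb E(YY^\top)^{-1}\succeq Q^{-1}$. The ESE of $P+\hat\Theta^\top v_0$ therefore exceeds $e^\star$ by at most

$$(d^2-a^2)\,v_0^\top Q^{-1}v_0\le\frac{d^2-a^2}d\|v_0\|^2\le2(M+1)\Big(\frac1{n_0}-\frac1N\Big).$$

Dividing by $e^\star\ge d/N$ gives the claim. ∎

## 5 Implications of the Results

### 5.1 Examples

The table gives both prices up to universal constants, for $R\ge r\ge1$.

| Helper sizes, in units of $n_0$ | $A^\dagger$ | $A^\star$ |
|---|---|---|
| One helper of size $r$ | $1+\log(er)/d$ | $1+\log(er)/d$ |
| Two helpers of sizes $R$ and $r$ | $1+r\log(eR/r)/d$ | $1+R/d$ |
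| $M\ge2$ helpers of size $r$ | $1+Mr/d$ | $1+Mr\min\{1,M/d\}$ |

The largest helper enters $A^\dagger$ only through a logarithm. What is expensive is a disagreement between two large groups of helpers, because only the local data can settle it.

### 5.2 Relation to the James–Stein Estimator

With one helper, the estimator in Theorem 3 is James–Stein shrinkage of the local model towards the pooled mean. With several helpers, this kind of shrinkage is optimal in order against $e^\star$. By Theorem 3, along sequences with $M\ge2$, the best fixed weights can be matched with ratio tending to $1$ if and only if $\min\{1,M/d\}(N/n_0-1)\to0$.

In the scalar setting of Grimberg et al., two helpers already give $A^\star=N/n_0$. No estimator then has a better worst-case ratio to $e^\star$ than the local model.

### 5.3 Connection to Recent Related Work

By Lemma 1, $e^\dagger$ is within a factor $4$ of the oracle minimax rate of Chakraborty and Maity (2026, Theorem 2). Our upper bound holds for unrestricted biases, and hence for their bounded ones. It does need two independent summaries per agent. These are available for the Gaussian models of Section 3, and whenever sub-Gaussian samples can be split.

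The source of the improvement is as follows. Choosing among all $2^M$ coalition means with local data gives a selection term of order $M/n_0$. This stays below the pooled error $d/(Mn)$ only up to $M\asymp\sqrt{dn_0/n}$, the earlier threshold. In Corollary 1.1, a coalition that holds a constant fraction of the data has a selection term of order $1/n_0$, however many helpers there are.

## 6 Conclusion

We have characterized the federations in which optimally weighted averaging can be matched, up to a constant, without knowing the biases. The characterization covers every dimension, number of agents and sample-size profile, and both natural extensions of the two-agent oracle.

**Outlook.** Three questions remain. First, the order of $A^\dagger$ is not settled when $\Gamma\gg1+\Lambda$. This requires a large dimension and far more than $d$ helpers that are much smaller than the local agent. There, we prove that the price diverges, but only place it between $\Lambda+\sqrt\Gamma$ and $\Lambda+\Gamma$. Second, the estimator of Definition 5 sums over at least exponentially many labellings, and we do not know whether a polynomial-time rule can match it. Third, we assume known variances and light tails, whereas the oracle formula of Grimberg et al. holds for all distributions of finite variance.

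## References

- Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica*. arXiv:2305.14265.
- Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*.
- Blanchard, G., Fermanian, J.-B. and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
- Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.
- Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *STOC*.
- Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* 59.
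- Grimberg, F., Hartley, M.-A., Karimireddy, S. P. and Jaggi, M. (2021). Optimal model averaging: towards personalized collaborative learning. arXiv:2110.12946.
- Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* 52.
- Matheron, G. (1968). Modèle séquentiel de partition aléatoire. Technical report, Centre de Morphologie Mathématique.
- Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.
- Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika* 109.
- Rigollet, P. and Tsybakov, A. B. (2012). Sparse estimation by exponential weighting. *Statistical Science* 27.

## Appendix A: Lemma Proofs

*Proof of Lemma 1.* The weights $w_j=(n_j/N_S)\mathbf 1\{j\in S\}$ give the first inequality.

For the second, let $w$ attain $e^\dagger$. Put $t=\sum_jw_j\|b_j\|$ and $S=\{j:\|b_j\|\le2t\}$, which contains $0$. By Markov's inequality, $\sum_{j\in S}w_j\ge1/2$; this also holds when $t=0$. By Cauchy–Schwarz, $\sum_jw_j^2/n_j\ge1/(4N_S)$. Hence

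$$h_S^2+d/N_S\le4t^2+4d\sum_jw_j^2/n_j=4e^\dagger.\qquad∎$$

*Proof of Lemma 2.* The function $-q\log q+(1-q)\log(1-q)$ is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. A maximizer with $N_S>N/2$ can therefore be replaced by its complement, which is nonempty because $H>0$.

Fix a largest agent. If $S$ contains it, then $N_S\log(N/N_S)\le N-N_S\le N'$. If not, then $N_S\le N'$, and $x\log(eN/x)$ is increasing on $(0,N]$. In both cases, $N_S\log(N/N_S)\le N'\log(eN/N')=dn_0\Lambda$.

For the reverse bound, suppose first that $N'\le2N/3$. Omitting the largest agent gives $H\ge N'\log(N/N')\ge\frac14N'\log(eN/N')$. Otherwise every $n_j$ is below $N/3$, so some $S$ has $N_S/N\in[1/3,2/3]$. Then $H\ge N/4\ge\frac14N'\log(eN/N')$.

Finally, $T(s)\le s+N'$, because the largest agent contributes at most $s$ to $T(s)$. For $s\ge n_0/d$, this gives $T(s)/(ds)\le1+N'/n_0\le1+d\Lambda$. The last claim follows from $T(s)\le Ms$. ∎

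*Proof of Lemma 3.* Put $v_a=f_a-m$ and $\phi_a=(\|v_a\|^2-2\langle\xi,v_a\rangle)/8$, so that $\hat\rho\propto\pi e^{-\phi}$. The assumption on $\xi$ gives $\mathbb Ee^{-\phi_a}\le e^{-\|v_a\|^2/16}$. Hence $\Phi=\sum_a\pi(a)e^{\|v_a\|^2/16-\phi_a}$ satisfies $\mathbb E\log\Phi\le\log\mathbb E\Phi\le0$.

Two applications of the Gibbs variational principle give

$$\frac1{16}\sum_a\hat\rho(a)\|v_a\|^2\le\sum_a\hat\rho(a)\phi_a+\mathrm{KL}(\hat\rho\|\pi)+\log\Phi\le\sum_a\rho(a)\phi_a+\mathrm{KL}(\rho\|\pi)+\log\Phi.$$

Take expectations, and use $\mathbb E\phi_a=\|v_a\|^2/8$ and the convexity of the squared norm. ∎

*Proof of Lemma 4.* The event $S_1=S$ has probability $G(S)$. On this event, every $j\in S$ has label $S$. The labels outside $S$ are then those produced by the shifted sequence $S_2,S_3,\dots$. That sequence is independent of $S_1$ and has the same law as the original one. Therefore

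$$\mathbb P\big(S_1=S,\ L_{[M]\setminus S}=a\big)=G(S)\,\pi_G\big(L_{[M]\setminus S}=a\big),$$

and the event on the left is contained in the event of the lemma. ∎
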